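# What Do We Pay When We Err? Sample Size for Significance Testing in Binary Regression with a Monotone Response Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many observations are needed to detect that a binary response depends on $p$ predictors through an unknown monotone function of their linear combination. The distribution of the predictors is known, no sparsity is assumed, and the alternative lies at total variation distance at least $\varepsilon\le 1/4$ from independence. For mixtures of $K$ product distributions we prove that the worst-case sample size is $\sqrt{p\min(K,p)}/\varepsilon^2$, up to factors logarithmic in $p$ and $1/\varepsilon$. Thus the familiar rate $\sqrt p$ holds, up to logarithms, for all independent predictors. A mixture of at most $p$ centered normal distributions can instead require order $p/(\varepsilon^2\log p)$ observations, which is within a factor $\log p$ of an upper bound valid for every distribution. This already happens in the logistic model with mislabeled responses. Binary predictors can require $p^{1-o(1)}/\varepsilon^2$ observations. In contrast, if the logistic model is correct and $\varepsilon\le p^{-3/2}$, a single test succeeds with $O(\sqrt p/\varepsilon^2)$ observations under every distribution of the predictors. For such weak effects, misspecification multiplies the worst-case sample size by $\sqrt p$, up to a factor $\log p$.

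**Keywords** Misspecified response function · Significance testing · Minimax detection · Logistic regression

## 1 Introduction

Let a response $y\in\{0,1\}$ and a random vector of predictors $\mathbf x\in R^p$ satisfy

$$r(\mathbf x):=P(y=1|\mathbf x)=q(\beta_0+\boldsymbol\beta'\mathbf x),\tag{1}$$

where $\beta_0$, $\boldsymbol\beta$ and the nondecreasing response function $q:R\to[0,1]$ are unknown. Write $t=\{0\}\cup\{k\ge1:\beta_k\ne0\}$ for the true model. Write $t^*$ for the corresponding set of the logistic model closest to (1) in the Kullback-Leibler sense.

The two sets agree for normal predictors and nonconstant $q$ [17, 19], but they need not agree in general. Mielniczuk and Teisseyre [17] found a property which requires only mild regularity: for monotone nonconstant $q$, we have $t^*=\{0\}$ exactly when $t=\{0\}$. They deduced that the logistic deviance test of significance remains consistent under misspecification. This suggests that deciding whether any predictor matters is both easier and more robust than finding the relevant ones.

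Consistency does not say how large the sample must be. Under correct specification the deviance behaves locally like a noncentral $\chi^2_p$ variable. An effect of size $\varepsilon$ is then detected from about $\sqrt p/\varepsilon^2$ observations, whereas estimation takes about $p/\varepsilon^2$. The question is whether this saving survives when the response function is wrong.

Detection boundaries for linear regression are given in [2, 14], and for sparse binary regression under conditions on the design in [16, 18]. Kong and Valiant [15] showed that $O(\sqrt p)$ observations suffice to estimate the linearly explained variance when the covariance matrix is known and fourth moments are bounded. They obtained an analogous result for the logistic model with standard normal predictors; for noiseless responses see [3].

Lower bounds linear or nearly linear in $p$ are known for linear regression with unknown covariance [15]. They are also known for the related problem of testing whether a labeling is a halfspace [5, 10]. These arguments use the statistician's ignorance of the distribution of the predictors. They do not apply when that distribution is known, for example from unlabeled data.

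This paper has two goals. The first is to find the sample size in model (1) when the distribution of the predictors is known. For mixtures of $K\le p$ product distributions we show that in the worst case it equals $\sqrt{Kp}/\varepsilon^2$, up to logarithmic factors. This is the rate one would expect for $K$ unrelated regressions with $Kp$ coefficients in total, although (1) has only $p$. At $K=p$ the saving from testing rather than estimating is at most logarithmic. The difficult distributions are mixtures of centered normal laws with diagonal covariance matrices, and the difficult models satisfy $t^*=t$. The upper bound rests on a dimension-free inequality for independent predictors, which is a quantitative counterpart of Theorem 4 in [17].

The second goal is to show that, for weak effects, the loss is caused by misspecification. If the logistic model is correct and $\varepsilon\le p^{-3/2}$, then order $\sqrt p/\varepsilon^2$ observations suffice uniformly over all distributions of the predictors.

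We leave open the exact logarithmic factors and the rate under correct specification for intermediate $\varepsilon$. Our lower bounds are worst-case statements, and the examples have coefficients of very different magnitudes. We make no claims about the computational cost of the tests.

Section 2 introduces the testing problem. Section 3 treats a general monotone response function, and Sect. 4 treats the logistic one. The remaining proofs are collected in the Appendix.

## 2 Preliminaries

We observe $n$ independent copies of $(\mathbf x,y)$, where $\mathbf x$ has distribution $P_{\mathbf x}$. Throughout, $p\ge2$ and $0<\varepsilon\le1/4$. The letters $c,C$ denote positive absolute constants, and a tilde marks an independent copy. Put

$$\pi=Ey,\qquad \Delta=E|r(\mathbf x)-\pi|.$$

Thus $\Delta$ is the total variation distance between the law of $(\mathbf x,y)$ and the product of its marginals. We test

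$$H_0:\ y\text{ is independent of }\mathbf x\qquad\text{against}\qquad H_1:\ (1)\text{ holds and }\Delta\ge\varepsilon .$$

Let $n^*(P_{\mathbf x},\varepsilon)$ be the least $n$ for which some test has error probability at most $1/4$ under every distribution in $H_0$ and in $H_1$. The test may be randomized and may depend on $P_{\mathbf x}$ and $\varepsilon$.

For $0<a\le1/2$ define

$$q_a(s)=\tfrac12+a\tanh(s/2).$$

The function $q_{1/2}$ is the logistic one. In general, $q_a$ describes logistic responses mislabeled with probability $1/2-a$, as in [8]. Let $n_a^*$ be defined like $n^*$, with $H_1$ restricted to $q=q_a$. Then $n_a^*\le n^*$. We write $n_L^*=n^*_{1/2}$.

Our lower bounds use the standard second moment method in the following form.

**Lemma 1** *Let $\omega$ be a random element of a finite set. Let $\theta_\omega(\mathbf x)\in\{-1,1\}$ have mean zero under $P_{\mathbf x}$ for each $\omega$, and put $\rho=\int\theta_\omega\theta_{\tilde\omega}\,dP_{\mathbf x}$. Assume that*

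$$E\exp(4na^2\rho)\le3/2.\tag{2}$$

*(i) No test based on $n$ observations has error probability at most $1/4$ both under $H_0$ and under every regression function $r_\omega=1/2+a\theta_\omega$.*

*(ii) If $\theta_\omega(\mathbf x)=\operatorname{sign}(\boldsymbol\beta_\omega'\mathbf x)$ with $\boldsymbol\beta_\omega'\mathbf x\neq0$ a.s., then $n_a^*(P_{\mathbf x},a/2)>n$.*

*Proof* The likelihood ratio of $r_\omega$ against the null distribution with $\pi=1/2$ is

$$\prod_{i=1}^n[1+2a\theta_\omega(\mathbf x_i)(2y_i-1)].$$

Its average over $\omega$ has second moment $E(1+4a^2\rho)^n\le3/2$ under the null. The total variation distance between the mixture and the null is therefore at most $\frac12\sqrt{1/2}<1/2$. This gives (i).

For (ii), note that $q_a(s\boldsymbol\beta_\omega'\mathbf x)\to r_\omega(\mathbf x)$ a.s. as $s\to\infty$. The laws of the sample converge in total variation, and $\Delta\to a$. A test valid for all these models with $\Delta\ge a/2$ would be valid for their limits, contrary to (i). $\square$

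## 3 Sample Size Under Misspecification

Let $\mathcal M_K$ be the family of mixtures of at most $K$ product distributions on $R^p$. The marginals are arbitrary and the component labels are not observed. In particular, $\mathcal M_1$ consists of all distributions with independent coordinates. Our main result is the following.

**Theorem 1** *Let $K\ge1$ and $K_*=\min(K,p)$. Then*

$$\frac{c\sqrt{K_*p}}{\varepsilon^2\log(2K_*)}\le\sup_{P_{\mathbf x}\in\mathcal M_K}n^*(P_{\mathbf x},\varepsilon)\le\frac{C\sqrt{K_*p}}{\varepsilon^2}\,\sqrt{\log(p/\varepsilon)}\,\log(1/\varepsilon).$$

*For the supremum over all distributions on $R^p$,*

$$\frac{cp}{\varepsilon^2\log p}\le\sup_{P_{\mathbf x}}n^*(P_{\mathbf x},\varepsilon)\le\frac{Cp}{\varepsilon^2}.\tag{3}$$

It follows from two more precise statements. The lower bound holds even when the statistician is told the response function, and one distribution serves for all $\varepsilon$.

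**Theorem 2** *Let $K=2^h\le p/2$, where $h\ge0$ is an integer. There is an equally weighted mixture $P_{\mathbf x}$ of $K$ centered normal distributions with diagonal covariance matrices such that, for all $0<\varepsilon\le1/4$,*

$$n^*_{2\varepsilon}(P_{\mathbf x},\varepsilon)>\frac{\sqrt{Kp}}{50(h+2)\varepsilon^2}.\tag{4}$$

**Theorem 3** *(i) For every $P_{\mathbf x}$ we have $n^*(P_{\mathbf x},\varepsilon)\le Cp/\varepsilon^2$.*

*(ii) For every $P_{\mathbf x}\in\mathcal M_K$ we have $n^*(P_{\mathbf x},\varepsilon)\le C\varepsilon^{-2}\sqrt{Kp\log(p/\varepsilon)}\,\log(1/\varepsilon)$.*

*Proof (Theorem 1)* For the lower bounds, apply Theorem 2 to the largest power of two not exceeding $\min(K,p/2)$. This power is at least $K_*/4$. For the upper bounds, use Theorem 3(ii) when $K\le p$ and Theorem 3(i) otherwise. $\square$

The idea behind Theorem 2 is to let each mixture component respond to its own block of predictors. With suitable variances, a single vector $\boldsymbol\beta$ can realize any increasing assignment of blocks to components. The assignment can then be drawn so that two independent copies rarely agree.

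Such unpredictable paths were introduced in [4] and used for detection lower bounds in [1]. We need the following version for increasing sequences, which is proved in the Appendix.

**Lemma 2** *Let $K=2^h$ and $\lambda=1/[2(h+2)^2]$. There is a random strictly increasing map $T:\{0,\dots,K-1\}\to\{1,\dots,2K\}$ such that $Q=\#\{j:T(j)=\tilde T(j)\}$ satisfies $E(1+\lambda)^Q\le5/4$.*

*Proof (Theorem 2)* **Step 1: the predictors.** Put $m=\lfloor p/(2K)\rfloor\ge p/(4K)$ and $L=p^2$. Split $2Km$ of the coordinates into blocks $\mathbf x^{(1)},\dots,\mathbf x^{(2K)}$ of size $m$. Let $J$ be uniform on $\{0,\dots,K-1\}$, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{2K}$ be standard normal vectors in $R^m$, all independent. Define

$$\mathbf x^{(i)}=L^{2iJ}\boldsymbol\xi_i .\tag{5}$$

Any remaining coordinates are independent standard normal variables.

**Step 2: the alternatives.** Let $\omega=(T,\boldsymbol\sigma_0,\dots,\boldsymbol\sigma_{K-1})$. Here $T$ is given by Lemma 2, the $\boldsymbol\sigma_k$ are uniform on $\{-1,1\}^m$, and all are independent. Define

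$$b_0=0,\qquad b_{k+1}=b_k-(2k+1)[T(k+1)-T(k)].$$

Let $\boldsymbol\beta_\omega$ equal $L^{b_k}\boldsymbol\sigma_k$ on block $T(k)$ for each $k$, and zero elsewhere. Given $\omega$ and $J=j$,

$$\boldsymbol\beta_\omega'\mathbf x=\sum_kL^{e_j(k)}\boldsymbol\sigma_k'\boldsymbol\xi_{T(k)},\qquad e_j(k)=b_k+2jT(k).\tag{6}$$

The increment

$$e_j(k+1)-e_j(k)=(2j-2k-1)[T(k+1)-T(k)]$$

is at least $1$ for $k<j$ and at most $-1$ for $k\ge j$. Hence $e_j(k)\le e_j(j)-1$ for all $k\ne j$.

The terms of (6) are independent centered normal variables. The standard deviation of the sum over $k\neq j$, divided by that of the $j$th term, is a number $s\le\sqrt K/L$. The whole sum and its $j$th term therefore have different signs with probability $\arctan(s)/\pi\le s/3$, where $\pi$ here denotes the usual constant. Consequently

$$\theta_\omega=\operatorname{sign}(\boldsymbol\beta_\omega'\mathbf x)\qquad\text{and}\qquad\bar\theta_\omega=\operatorname{sign}(\boldsymbol\sigma_J'\boldsymbol\xi_{T(J)})$$

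differ with probability at most $\sqrt K/(3p^2)\le1/(4p)$. Let $\bar\rho$ be the expectation of $\bar\theta_\omega\bar\theta_{\tilde\omega}$ over $(J,\boldsymbol\xi)$. Then

$$|\rho-\bar\rho|\le1/p.\tag{7}$$

**Step 3: the second moment.** Signs computed from different blocks are independent and centered. For a common block we use the arcsine formula for the correlation of the signs of two normal variables. This gives

$$\bar\rho=\frac1K\sum_{j:\,T(j)=\tilde T(j)}\zeta_j,\qquad \zeta_j=\frac{\arcsin(\boldsymbol\sigma_j'\tilde{\boldsymbol\sigma}_j/m)}{\arcsin 1}.$$

The $\zeta_j$ are symmetric, and they are independent of each other and of $(T,\tilde T)$. Moreover $|\zeta_j|\le|\boldsymbol\sigma_j'\tilde{\boldsymbol\sigma}_j|/m$. Therefore

$$Ee^{u\zeta_j}\le E\cosh(u\boldsymbol\sigma_j'\tilde{\boldsymbol\sigma}_j/m)\le e^{u^2/(2m)}.$$

Suppose that $n$ does not exceed the right-hand side of (4). Put $a=2\varepsilon$ and $u=4na^2/K$. Then

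$$u^2\le\frac{p}{8K(h+2)^2}\le m\lambda,\qquad 4na^2\le p/8 .$$

Since $e^{\lambda/2}\le1+\lambda$, inequality (7) and Lemma 2 yield

$$E\exp(4na^2\rho)\le e^{1/8}E(1+\lambda)^Q\le\tfrac54e^{1/8}<\tfrac32 .$$

Lemma 1(ii) completes the proof. $\square$

**Remark 1** The difficulty does not come from a wrong limiting model. The distribution (5) is unchanged when the sign of one coordinate is reversed. Pairing $\mathbf x$ with its reflection shows that $E[x_kq(\beta_0+\boldsymbol\beta'\mathbf x)]$ has the sign of $\beta_k$ for every strictly increasing $q$. The logistic projection matches these moments, so $t^*=t$ whenever $q=q_{2\varepsilon}$.

Nevertheless, let $n$ be at most the bound in (4), and take any selector which returns $\{0\}$ with probability at least $3/4$ under $H_0$. By Theorem 2, it returns $\{0\}$ with probability greater than $1/4$ under some such model with $\Delta\ge\varepsilon$.

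We turn to Theorem 3. Its main ingredient says that, for independent predictors, monotone dependence is always visible in the marginal regressions. For threshold functions of fair bits a bound of this type is due to Gotsman and Linial [13]. Our proof uses a reduction to two-point distributions, an idea also used in [6]. The next two statements are proved in the Appendix.

**Proposition 1** *Assume (1) with independent $x_1,\dots,x_p$ and $\Delta>0$. Then*

$$\sum_{k=1}^p\operatorname{Var}[E(y|x_k)]\ge\frac{\Delta^2}{64\log(2e/\Delta)}.$$

**Lemma 3** *Let $\varphi$ be monotone on $(0,1)$, with integral zero and oscillation at most one. Cut $(0,1)$ into $2\ell$ intervals at the points $2^{-l}$ and $1-2^{-l}$, $1\le l\le\ell$. Let $\bar\varphi$ be obtained by averaging $\varphi$ over each interval. Then $\int\varphi^2\le4\int\bar\varphi^2+2^{1-\ell}$.*

*Proof (Theorem 3)* (i) Consider the supremum, over halfspaces $A$, of the empirical covariance of $y$ and $I\{\mathbf x\in A\}$. Its population version is zero under $H_0$. Under $H_1$ the set $\{r>\pi\}$ is a halfspace, and its covariance is $E(r-\pi)_+=\Delta/2$. By Theorem 6(i) in the Appendix, the expected uniform error of these covariances is at most $C\sqrt{p/n}$. Reject when the supremum exceeds $\varepsilon/4$, and apply Markov's inequality.

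(ii) Represent $P_{\mathbf x}$ as the law of $(F_{Jk}^{-1}(U_k))_{k\le p}$. Here $P(J=j)=w_j$, the $F_{jk}^{-1}$ are quantile functions, and $\mathbf U$ is uniform on $(0,1)^p$ and independent of $J$. Since $P_{\mathbf x}$ is known, we may draw $\mathbf z=(J,\mathbf U)$ from its conditional law given each observed $\mathbf x$. Then $P(y=1|\mathbf z)=r(\mathbf x)$. Put

$$W_0=\frac{\varepsilon^2}{2^{13}\log(8e/\varepsilon)},\qquad\ell=\lceil\log_2(p/W_0)\rceil .$$

Consider the space of centered functions of the form $\sum_kg_{Jk}(U_k)$, where each $g_{jk}$ is constant on the intervals of Lemma 3. Its dimension $d$ is at most $2Kp\ell$. Let $\boldsymbol\psi(\mathbf z)\in R^d$ be an orthonormal basis and put $W=\|Ey\boldsymbol\psi(\mathbf z)\|^2$. Under $H_0$ we have $W=0$. We claim that $W\ge W_0$ under $H_1$.

Let $\pi_j$ and $\Delta_j$ be the values of $\pi$ and $\Delta$ conditionally on $J=j$. The functions $\varphi_{jk}(u)=E(y|J=j,U_k=u)-\pi_j$ are monotone. By orthogonality,

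$$W=\sum_jw_j(\pi_j-\pi)^2+\sum_jw_j\sum_k\int\bar\varphi_{jk}^2 .\tag{8}$$

We also have

$$\varepsilon\le\sum_jw_j|\pi_j-\pi|+\sum_jw_j\Delta_j.$$

If the first sum here is at least $\varepsilon/2$, then $W\ge\varepsilon^2/4\ge W_0$. Otherwise the second sum is at least $\varepsilon/2$, which implies $\sum_{j:\Delta_j\ge\varepsilon/4}w_j\Delta_j^2\ge\varepsilon^2/16$. Proposition 1 and Lemma 3, applied in (8), now give

$$W\ge\frac14\cdot\frac{\varepsilon^2/16}{64\log(8e/\varepsilon)}-p2^{-\ell-1}\ge W_0 .$$

This proves the claim. The U-statistic

$$S=\binom n2^{-1}\sum_{i<l}y_iy_l\,\boldsymbol\psi(\mathbf z_i)'\boldsymbol\psi(\mathbf z_l)$$

has mean $W$. As $0\le y\le1$, its kernel has second moment at most $d$. The conditional expectation of the kernel given one observation has second moment at most $W$. Hence

$$\operatorname{Var}S\le\frac{4W}n+\frac{2d}{n(n-1)}.$$

By Chebyshev's inequality, rejecting when $S>W_0/2$ is a valid test once $n\ge C\sqrt d/W_0$. $\square$

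The variances in (5) differ enormously between components. The next result shows that a nearly linear lower bound holds also when all predictors are binary.

**Theorem 4** *For every sufficiently large $p$ there is a distribution $P_{\mathbf x}$ on $\{0,1\}^p$ such that, for all $0<\varepsilon\le1/4$,*

$$n^*_{2\varepsilon}(P_{\mathbf x},\varepsilon)\ge\frac p{\varepsilon^2}\exp\{-C(\log p)^{2/3}\}.$$

*Proof* We code exponents by dummy variables, and use multidimensional indices to keep the number of exponents small. For an integer $h\ge1$ put

$$G=\{0,\dots,2^h-1\}^h,\qquad N=|G|=2^{h^2},\qquad K=N^h,\qquad B=2h4^h+1 .$$

For $j=(j_1,\dots,j_h)\in G^h$ and $i=(i_1,\dots,i_h)\in(G+G)^h$ define

$$\alpha_i(j)=2\sum_{l=1}^hB^{h-l}\,i_l'j_l\in\{0,\dots,2B^h-1\}.$$

Let $J$ be uniform on $G^h$ and let the $\xi_i$ be fair signs, all independent. The predictors are the indicators of the events $\{\alpha_i(J)=\alpha,\ \xi_i=\zeta\}$, for all $i$, $\alpha$ and $\zeta=\pm1$. Their number is at most $p_h=4B^hNK$, and $\log_2p_h=h^3+O(h^2)$. Choose the largest $h$ with $p_h\le p$, and add independent fair bits to obtain $p$ predictors.

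For each $l\le h$ and each prefix $j_{<l}=(j_1,\dots,j_{l-1})$, draw an independent uniform $v(j_{<l})\in G$. Define the injective map $T$ by

$$T(j)_l=j_l+v(j_{<l}).$$

For $k\in G^h$ put $b_k=-\sum_lB^{h-l}\|k_l\|^2$ and draw an independent fair sign $\sigma_k$. Give the indicator indexed by $(T(k),\alpha,\zeta)$ the coefficient $\sigma_k\zeta K^{\alpha+b_k}$, and set all other coefficients to zero. Given $J=j$,

$$\boldsymbol\beta'\mathbf x=\sum_k\sigma_k\xi_{T(k)}K^{e_j(k)},\qquad e_j(k)=\sum_lB^{h-l}\big[\|j_l\|^2-\|j_l-k_l\|^2+2v(k_{<l})'j_l\big].$$

Let $k\ne j$, and let $l$ be the first position at which they differ. All terms $2v(\cdot)'j_s$ lie in $[0,B-1]$, so

$$e_j(j)-e_j(k)\ge B^{h-l}-(B-1)\sum_{s>l}B^{h-s}=1 .$$

There are only $K-1$ terms with $k\ne j$. It follows that $\operatorname{sign}(\boldsymbol\beta'\mathbf x)=\sigma_J\xi_{T(J)}$, and

$$\rho=K^{-1}\sum_{j:\,T(j)=\tilde T(j)}\sigma_j\tilde\sigma_j .\tag{9}$$

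Let $Q$ be the number of terms in (9). The equality $T(j)=\tilde T(j)$ holds exactly when $v$ and $\tilde v$ agree on all $h$ prefixes of $j$. Thus $Q$ is the size of generation $h$ of a branching process in which an individual has $N$ children with probability $1/N$ and none otherwise. Hence $E(1+\lambda)^Q=1+u_h$, where

$$u_0=\lambda,\qquad u_{l+1}=[(1+u_l)^N-1]/N .$$

Take $\lambda=1/(4Nh)$. If $Nu_l\le1$, then $u_{l+1}\le u_l+Nu_l^2$. Induction gives $u_l\le\lambda+4lN\lambda^2\le2\lambda$ for $l\le h$.

For $a=2\varepsilon$ and $4na^2\le K\sqrt\lambda$, equation (9) now yields

$$E\exp(4na^2\rho)\le Ee^{\lambda Q/2}\le1+2\lambda\le5/4 .$$

By Lemma 1(ii), $n^*_{2\varepsilon}>K\sqrt\lambda/(16\varepsilon^2)$. Both $\log_2(K\sqrt\lambda)$ and $\log_2p$ equal $h^3+O(h^2)$, and $h^3\le\log_2p$. The assertion follows. $\square$

## 4 Comparison with Correct Specification

Taking $\varepsilon=1/4$ in Theorem 2 shows that strong effects can require order $p/\log p$ observations even in the logistic model. For weak effects the logistic model behaves differently.

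**Theorem 5** *There is a test depending only on $p$ and $\varepsilon$ which uses at most*

$$C\left(\frac{\sqrt p}{\varepsilon^2}+\frac{p^{7/4}\log(p/\varepsilon)}{\varepsilon}\right)\tag{10}$$

*observations and has the following property. For every $P_{\mathbf x}$, its error probability is at most $1/4$ under $H_0$ and under every logistic model with $\Delta\ge\varepsilon$. Moreover, for $\varepsilon\le p^{-3/2}$,*

$$c\sqrt p/\varepsilon^2\le\sup_{P_{\mathbf x}}n_L^*(P_{\mathbf x},\varepsilon)\le C\sqrt p/\varepsilon^2 .$$

Together with (3), this answers the question in the title for weak effects.

**Corollary 1** *For $\varepsilon\le\min(1/4,p^{-3/2})$,*

$$\frac{c\sqrt p}{\log p}\le\frac{\sup_{P_{\mathbf x}}n^*(P_{\mathbf x},\varepsilon)}{\sup_{P_{\mathbf x}}n_L^*(P_{\mathbf x},\varepsilon)}\le C\sqrt p .$$

The test has two stages. A deviance with a large threshold detects signals of large total size. If the total size is small, deleting a limited number of observations leaves a nearly linear problem, which a score statistic handles.

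We need two lemmas, proved in the Appendix. The first is a crude covering bound; the worst-case logistic likelihood ratio is studied in detail in [9]. The second is a known maximal-volume property, cf. [12]. Its repeated use below resembles the removal of heavy rows in [11].

**Lemma 4** *Fix $\mathbf z_1,\dots,\mathbf z_m\in R^p$ with $m\le N$. Let $\eta_i$ be independent signs with means $\theta_i=\tanh(\boldsymbol\gamma'\mathbf z_i)$. Put*

$$\Lambda=\sup_{\boldsymbol\delta\in R^p}\prod_i[1+\eta_i\tanh(\boldsymbol\delta'\mathbf z_i)],\qquad\tau=8e^2(N^2+1)^p,\qquad A=8\log(8\sqrt\tau).$$

*If $\boldsymbol\gamma=0$, then $P(\Lambda>\tau)\le1/8$. If $\sum_i\theta_i^2\ge A$, then $P(\Lambda\le\tau)\le1/8$.*

**Lemma 5** *Every finite family $(\mathbf z_i)$ in $R^p$ has a subfamily $B$ of at most $2p$ members such that $(\boldsymbol\gamma'\mathbf z_i)^2\le\sum_{b\in B}(\boldsymbol\gamma'\mathbf z_b)^2$ for all $i$ and all $\boldsymbol\gamma\in R^p$.*

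*Proof (Theorem 5)* Since $A\le Cp\log N$ for $N\ge2$, we can choose $N$ of order (10) such that

$$N\varepsilon^2\ge3200\sqrt p,\qquad N\varepsilon\ge20p^{3/4}A.\tag{11}$$

Split $2N$ observations into pairs. Keep the pairs with different responses, as in conditional logistic regression [7]. For each retained pair put $\mathbf z_i=\mathbf x_i-\tilde{\mathbf x}_i$ and $\eta_i=y_i-\tilde y_i$.

Condition on all predictors and on the set of retained pairs. Then the $\eta_i$ are independent signs with means $\theta_i=\tanh g_i$, where $g_i=\boldsymbol\beta'\mathbf z_i/2$. Under $H_0$ their means are zero. The test is as follows.

**Step 1.** Reject if $\Lambda>\tau$.

**Step 2.** Put $M=\lceil8\sqrt pA\rceil$. Apply Lemma 5 and remove the resulting subfamily, $M$ times in succession. Call the removed sets $B_1,\dots,B_M$ and the remaining set $I$. Let $H$ be the orthogonal projection in $R^I$ onto $\{(\boldsymbol\delta'\mathbf z_i)_{i\in I}:\boldsymbol\delta\in R^p\}$. Reject if

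$$S=\sum_{i,l\in I,\ i\ne l}H_{il}\eta_i\eta_l>4\sqrt p .$$

Let $R=\sum_{i\in I}\theta_i^2$. The matrix $H-\operatorname{diag}H$ has zero diagonal, operator norm at most one, and squared Frobenius norm at most $p$. Therefore, conditionally,

$$ES=\boldsymbol\theta_I'H\boldsymbol\theta_I-\sum_{i\in I}H_{ii}\theta_i^2,\qquad\operatorname{Var}S\le4R+2p.\tag{12}$$

Under $H_0$ each step rejects with probability at most $1/8$, by Lemma 4 and Chebyshev's inequality.

Now consider a logistic model with $\Delta\ge\varepsilon$. Unconditionally, $V=\sum_i|\theta_i|$ is a sum of $N$ independent variables in $[0,1]$, where discarded pairs contribute zero. Each has mean $E|r(\mathbf x)-r(\tilde{\mathbf x})|\ge\varepsilon$. Hence

$$P(V<N\varepsilon/2)\le4/(N\varepsilon)\le1/8.$$

It remains to bound the conditional error probability by $1/8$ when $V\ge N\varepsilon/2$. If $\sum_i\theta_i^2\ge A$, this follows from Lemma 4. Assume therefore that $\sum_i\theta_i^2<A$.

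By the Schwarz inequality and (11), the removed indices contribute at most

$$\sqrt{2pMA}\le5p^{3/4}A\le N\varepsilon/4$$

to $V$. It follows that

$$R\ge(N\varepsilon/4)^2/N\ge200\sqrt p .$$

Next, some $B_l$ satisfies $\sum_{b\in B_l}\theta_b^2\le1/(8\sqrt p)$. We have $|g|\le\frac43|\tanh g|$ whenever $|\tanh g|\le1/2$. Lemma 5 thus gives

$$g_i^2\le\sum_{b\in B_l}g_b^2\le\frac1{4\sqrt p},\qquad i\in I .$$

In particular, $|g_i-\theta_i|\le|\theta_i|/3$ on $I$. The vector $\mathbf g_I$ lies in the range of $H$, so $\boldsymbol\theta_I'H\boldsymbol\theta_I\ge8R/9$. Also $\sum_{i\in I}H_{ii}\theta_i^2\le\sqrt p/4$. By (12), $ES-4\sqrt p\ge R/2$, and

$$P(S\le4\sqrt p)\le4(4R+2p)/R^2\le1/8 .$$

This proves the first assertion. For $\varepsilon\le p^{-3/2}$, the second term in (10) is at most a constant multiple of the first.

For the lower bound, let $\mathbf x$ be uniform on the $2p$ signed coordinate vectors. Put $\theta_{\boldsymbol\sigma}(\mathbf x)=\boldsymbol\sigma'\mathbf x$, where $\boldsymbol\sigma$ is uniform on $\{-1,1\}^p$. The function $1/2+\varepsilon\theta_{\boldsymbol\sigma}$ is a logistic regression with $\boldsymbol\beta=2\operatorname{artanh}(2\varepsilon)\boldsymbol\sigma$ and $\Delta=\varepsilon$. For $n\le\sqrt p/(5\varepsilon^2)$,

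$$E\exp(4n\varepsilon^2\rho)\le\exp(8n^2\varepsilon^4/p)\le3/2,$$

so Lemma 1(i) applies. $\square$

## Appendix A: Auxiliary Results

We use the following standard facts from Vapnik-Chervonenkis theory; see [20], Sects. 2.6 and 2.14.

**Theorem 6** *(i) Let $P_n$ be the empirical distribution of $n$ independent copies of $(\mathbf x,y)$. Consider the sets $\{\mathbf x\in A\}$ and $\{\mathbf x\in A,\ y=1\}$, where $A$ is an open or closed halfspace or all of $R^p$. The expected supremum of $|P_n-P|$ over these sets is at most $C\sqrt{p/n}$.*

*(ii) As $\boldsymbol\delta$ ranges over $R^p$, a system of $M$ inequalities $\boldsymbol\delta'\mathbf z_l\ge c_l$ has at most $(M+1)^p$ different patterns of truth values.*

### A.1 Proof of Lemma 2

For $1\le j<K$, let $2^{\nu(j)}$ be the largest power of two dividing $j$, and put $\nu(0)=h$. Then $\sum_{j<K}2^{\nu(j)}=K(h+2)/2$. Put $g=2/(h+2)$. Let the $U_j$ be independent and uniform on $\{1,\dots,\lceil g2^{\nu(j)}\rceil\}$, and define

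$$T(j)=U_0+\dots+U_j.$$

This map is strictly increasing, and $T(K-1)\le K+gK(h+2)/2=2K$.

Conditioning on all variables except $U_0$ gives $P[T(j)=\tilde T(j)]\le1/(gK)$. Any $k$ consecutive positive indices contain an index $l$ with $2^{\nu(l)}>k/2$. Conditioning on all variables except this $U_l$ gives

$$P[T(j+k)-T(j)=\tilde T(j+k)-\tilde T(j)]\le\frac2{gk}.$$

Increments over disjoint intervals are independent, and $\sum_{1\le k<K}1/k\le h$. We sum over sets $D$ of indices according to their first element and their successive gaps:

$$E(1+\lambda)^Q=\sum_D\lambda^{|D|}P(T=\tilde T\text{ on }D)\le1+\frac\lambda g\sum_{s\ge0}\Big(\frac{2\lambda h}g\Big)^s .$$

Here $2\lambda h/g\le1/2$. The right-hand side is thus at most $1+\lambda(h+2)\le5/4$. $\square$

### A.2 Proof of Proposition 1

Put $D_k=\beta_k(x_k-\tilde x_k)$, $\mathbf D=(D_1,\dots,D_p)$ and $H=r(\mathbf x)-r(\tilde{\mathbf x})$. By Jensen's inequality, $E|H|\ge\Delta$.

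Let $\mathcal F$ be generated by the unordered pairs $\{x_k,\tilde x_k\}$. Given $\mathcal F$, the $|D_k|$ are fixed and the signs of the nonzero $D_k$ are independent and fair. For an $\mathcal F$-measurable $M$ we have

$$H=q\Big(M+\tfrac12\sum_kD_k\Big)-q\Big(M-\tfrac12\sum_kD_k\Big).$$

Thus $H$ is an odd nondecreasing function of $\sum_kD_k$. In particular,

$$c_k:=E(H\operatorname{sign}D_k|\mathcal F)\ge0.$$

On $\{\mathbf D\ne0\}$ let $Z=\sum_kD_k/\|\mathbf D\|$. Its conditional second moment is $1$ and its conditional fourth moment is at most $3$. Hölder's inequality gives $E(|Z|\,|\mathcal F)\ge3^{-1/2}>1/2$. Since $|H|$ is a nondecreasing function of $|Z|$, Chebyshev's association inequality yields

$$\sum_kc_k\frac{|D_k|}{\|\mathbf D\|}=E(|H||Z|\,|\mathcal F)\ge\tfrac12E(|H|\,|\mathcal F).\tag{13}$$

For $s>0$ put $\psi_k=\max\{-1,\min(1,D_k/s)\}$. On $\{\|\mathbf D\|\ge s\}$ we have $|\psi_k|\ge|D_k|/\|\mathbf D\|$. Recall that $c_k\ge0$ and $|H|\le1$, and that $H=0$ when $\mathbf D=0$. Therefore (13) implies

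$$E\Big(H\sum_k\psi_k\Big)=E\sum_kc_k|\psi_k|\ge\tfrac12\big[\Delta-P(0<\|\mathbf D\|<s)\big].\tag{14}$$

The function $v(s)=\sum_kE\psi_k^2$ is continuous and tends to zero as $s\to\infty$. Let $v_0=2\log(2e/\Delta)$. We distinguish two cases.

If $v(s)=v_0$ for some $s$, take this $s$. The $\psi_k$ are independent, and $e^{-z}\le1-z/2$ on $[0,1]$. Hence

$$P(\|\mathbf D\|<s)\le P\Big(\sum_k\psi_k^2<1\Big)\le e\prod_kEe^{-\psi_k^2}\le e^{1-v_0/2}=\Delta/2 .$$

Otherwise $v(s)<v_0$ for all $s$, and we take $s$ so small that $P(0<\|\mathbf D\|<s)\le\Delta/2$.

In both cases $v(s)\le v_0$, and the right-hand side of (14) is at least $\Delta/4$. Put $\varphi_k(x_k)=E(y|x_k)$. Conditioning on $(x_k,\tilde x_k)$ and using the Schwarz inequality, we obtain

$$\frac\Delta4\le\sum_kE\{[\varphi_k(x_k)-\varphi_k(\tilde x_k)]\psi_k\}\le\Big(2v_0\sum_k\operatorname{Var}\varphi_k(x_k)\Big)^{1/2}.$$

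Squaring gives the assertion. $\square$

### A.3 Proof of Lemma 3

We may assume that $\varphi$ is nondecreasing. Put $\mu=\varphi(1/2)$. On every interval except the two extreme ones, $|\varphi-\mu|$ is bounded by the value of $|\bar\varphi-\mu|$ on the next interval away from $1/2$. That next interval is at least half as long. The extreme intervals have total length $2^{1-\ell}$, so

$$\int\varphi^2\le\int(\varphi-\mu)^2\le2\int(\bar\varphi-\mu)^2+2^{1-\ell}.$$

The function $\bar\varphi$ has mean zero, and $\mu$ is one of its medians. A median lies within one standard deviation of the mean. Hence $\int(\bar\varphi-\mu)^2=\int\bar\varphi^2+\mu^2\le2\int\bar\varphi^2$. $\square$

### A.4 Proof of Lemma 4

Let $P_{\boldsymbol\delta}$ be the law of the signs when $\boldsymbol\gamma=\boldsymbol\delta$. Group the parameters according to the vector $(\lfloor NP_{\boldsymbol\delta}(\eta_i=1)\rfloor)_{i\le m}$. This vector is determined by at most $N^2$ linear inequalities in $\boldsymbol\delta$. By Theorem 6(ii), there are at most $(N^2+1)^p$ groups.

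Within a group, each marginal probability differs by at most $1/N$ from that of a fixed representative. Consequently

$$E_0\Lambda=\sum_{\boldsymbol\eta}\sup_{\boldsymbol\delta}P_{\boldsymbol\delta}(\boldsymbol\eta)\le(N^2+1)^p(1+2/N)^m\le\tau/8 .$$

Markov's inequality gives the first assertion.

For the second, note that $\Lambda\ge\Lambda_1:=\prod_i(1+\eta_i\theta_i)$. Thus

$$P(\Lambda\le\tau)\le\sqrt\tau\,E\Lambda_1^{-1/2}=\sqrt\tau\prod_i\frac{\sqrt{1+\theta_i}+\sqrt{1-\theta_i}}2\le\sqrt\tau\,e^{-\sum_i\theta_i^2/8}\le\frac18 .\qquad\square$$

### A.5 Proof of Lemma 5

We work in the span of the family, and let $d\le p$ be its dimension. The assertion is trivial if $d=0$ or if the family has at most $2d$ members.

Otherwise put $\Sigma_B=\sum_{b\in B}\mathbf z_b\mathbf z_b'$, and choose $B$ of size $2d$ maximizing $\det\Sigma_B$. The maximum is positive. The required inequality is clear for $i\in B$. For $i\notin B$, let $B^+=B\cup\{i\}$. The Cauchy-Binet formula gives

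$$(d+1)\det\Sigma_{B^+}=\sum_{b\in B^+}\det\Sigma_{B^+\setminus\{b\}}\le(2d+1)\det\Sigma_B .$$

Since $\det\Sigma_{B^+}=(1+\mathbf z_i'\Sigma_B^{-1}\mathbf z_i)\det\Sigma_B$, we get $\mathbf z_i'\Sigma_B^{-1}\mathbf z_i\le1$. The Schwarz inequality then yields $(\boldsymbol\gamma'\mathbf z_i)^2\le\boldsymbol\gamma'\Sigma_B\boldsymbol\gamma$. $\square$
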